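# The Price of Noisy Scores in Model Routing: A Sharp Factor 2 − 1/k and Near-Tight Rates Below It

Claude

*Autonomous unpublished manuscript*

## Abstract

A router that assigns prompts to $k$ expert models can be judged against the pointwise best expert, in the worst case over mixtures of $k$ source domains. With noisy scores, the guarantee of Dann, Mansour, Marinov and Mohri for this objective contains a bias that does not shrink with the number of prompts. We determine how far that bias can be reduced.

Suppose each domain supplies $n$ prompts, and each expert receives $m$ independent bounded scores per prompt. Let $R^*$ be the best regret in the convex hull of finitely many base routers. First, one score suffices for regret $(2-1/k)R^*$ plus an error that vanishes with $n$, and for every fixed $m$ no smaller factor is possible. Second, take any factor that is at least $1$ and a constant below $2-1/k$. With at most $k$ base routers and $n\ge m^4$, the optimal additive error is then
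$$\frac1m+\frac1{\sqrt m}\min\Big\{1,\frac{k^{1/4}}{\sqrt{\log n}}\Big\},$$
up to powers of $\log(km)$. Improving substantially on the plug-in bias therefore takes a number of prompts exponential in $\sqrt k$, and roughly that many suffice. The lower bounds hold for all learners, including improper ones.

## 1 Introduction

Model routers are trained on tables of scores: each candidate model answers each prompt, and each answer is graded. Generation is random, so the largest score in a row overstates the value of the best model on that prompt. This matters when one router must serve several domains. The overstatement differs between domains, and a router that minimizes its worst-domain regret may then favor the wrong one.

Dann et al. [2025] study routing for unknown mixtures of domains through multiple-source adaptation [Mansour et al., 2008]. Their Option A competes with the pointwise best expert. Its guarantee contains an additive term $\mathrm{bias}_A$, which they bound by $\sqrt{k\sigma^2}$ for scores of variance at most $\sigma^2$. More prompts do not reduce this term. Can a different algorithm avoid it?

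The answer depends on the factor allowed in front of the best-in-class regret $R^*$.

* **The factor $2-1/k$ is a sharp threshold.** At this factor, the bias can be removed completely. At any smaller factor it cannot, however many prompts are available.
* **Below the threshold, the rate is determined up to logarithms.** For errors $\varepsilon$ between roughly $1/m$ and $1/\sqrt m$, the number of prompts needed is $\exp(\tilde\Theta(\sqrt k/(m\varepsilon^2)))$.
* **The transition is at $\log n\approx\sqrt k$.** For $m\le n\le\exp(k^{1/2-\Omega(1)})$, Option A on averaged scores is optimal up to a constant. Just beyond $\exp(\sqrt k)$ prompts, up to logarithmic factors in the exponent, a polynomial estimator does better when $m\gg\log k$.

The closest earlier results are the following. Minimax regret optimization [Agarwal and Zhang, 2022] readily gives a bias-free factor of $2$. Vinayak et al. [2019] obtain the rates $1/m$ and $1/\sqrt{m\log n}$ for a population of single coins. Polyanskiy et al. [2017] and De et al. [2020] obtain the exponent $k^{1/3}$ for noisy population recovery, where each hidden coordinate takes one of two known values. With unknown real means, the exponent turns out to be $k^{1/2}$. Appendix A gives further discussion and credits the techniques we use.

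Section 2 sets up the problem, Section 3 describes the algorithms, and Section 4 states the results. The proofs are in Appendices B and C.

## 2 Problem Formulation

### 2.1 Model Routing

There are $k\ge2$ distributions $D_1,\dots,D_k$ on a prompt space $\mathcal X$, and $k$ experts. Expert $j$ has mean score $v_j(x)\in[0,1]$ on prompt $x$. A router is a map $f:\mathcal X\to\Delta([k])$. Define
$$V_i(f)=\mathbb E_{x\sim D_i}\sum_j f(j|x)v_j(x),\qquad M_i=\mathbb E_{x\sim D_i}\max_j v_j(x),$$
$$R(f)=\max_{i\in[k]}\,\big(M_i-V_i(f)\big).$$
By linearity, $R(f)$ is the largest regret against the pointwise best expert over all mixtures of the domains. This is the objective of Option A, Equation (3) of Dann et al.

The reference class is $\mathcal F=\mathrm{conv}(\mathcal G)$, for a known finite set $\mathcal G$ of base routers. We write $R^*=\min_{f\in\mathcal F}R(f)$.

### 2.2 Noisy Scores and Excess Regret

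The learner receives $n$ independent prompts from each domain. For each prompt $x$ and expert $j$, it sees i.i.d. scores $r_{j,1},\dots,r_{j,m}\in[0,1]$ with mean $v_j(x)$. Given the prompts, the scores of different experts and different samples are independent. Dann et al. take $m=1$. Averaging $m$ scores gives their model with $\sigma^2\le1/(4m)$.

Let $\bar r_j$ be the average score of expert $j$ on a prompt. Let $\hat V_i(f)$ be the average of $\sum_jf(j|x)\bar r_j$ over the sample from $D_i$. The largest deviation over $\mathcal F$ is attained on $\mathcal G$, so Hoeffding's lemma gives
$$\Delta:=\max_{i,\;f\in\mathcal F}|\hat V_i(f)-V_i(f)|,\qquad \mathbb E\Delta\le\varepsilon_n:=\sqrt{\frac{\log(2k|\mathcal G|)}{2n}}.\tag{1}$$

For a factor $C\ge1$, the *minimax excess regret* is
$$\rho_C(k,m,n)=\inf_{\hat f}\ \sup\ \big(\mathbb E R(\hat f)-C R^*\big).$$
The supremum is over instances with $|\mathcal G|\le k$. The learner knows $\mathcal X$ and $\mathcal G$, may randomize, and may return a router outside $\mathcal F$. Logarithms are natural, and $e_s$ denotes the elementary symmetric polynomial of degree $s$.

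## 3 Algorithm

All our upper bounds use one template.

> **Algorithm 1.** Compute benchmark scores $c_1,\dots,c_k$ by one of the options below. Return
> $$\hat f\in\arg\min_{f\in\mathcal F}\ \max_i\ \big(c_i-\hat V_i(f)\big).$$

**Option A: Plug-in Benchmark.** Let $c_i$ be the average of $\max_j\bar r_j$ over the sample from $D_i$. This is the empirical objective of Dann et al., applied to averaged scores.

**Option O: Offset Benchmark.** This option makes no attempt to estimate $M_i$. Set
$$b_i=\max_{f\in\mathcal F}\hat V_i(f),\qquad \ell_i(f)=b_i-\hat V_i(f),$$
$$u_i=\min_{f\in\mathcal F}\Big\{\ell_i(f)+\big(1-\tfrac1k\big)\max_j\ell_j(f)\Big\},\qquad c_i=b_i-u_i.$$
Each step is a linear program over the weights on $\mathcal G$.

**Option P: Polynomial Benchmark.** This option estimates $M_i$ with small bias. Set
$$L=\min\big\{k,\lceil\sqrt k\log(2m)\rceil\big\},\qquad d=\min\Big\{m,\Big\lfloor\sqrt{\tfrac{m\log n}{48L}}\Big\rfloor\Big\}.$$
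It has three ingredients.

1. A polynomial $H_t$ of degree at most $d$ is a smoothed version of $y\mapsto\mathbf 1\{y>t\}$ (Lemma 3).
2. A polynomial $U(b)=\sum_{s=1}^L a_s\binom bs$ approximates $\mathbf 1\{b\ge1\}$ on $\{0,\dots,k\}$ (Lemma 4).
3. The scores of expert $j$ give an unbiased estimate $\hat H_{t,j}$ of $H_t(v_j(x)-\frac12)$ (Lemma 5).

The benchmark $c_i$ is the average, over the sample from $D_i$, of
$$\hat\mu=-\frac12+\int_{-1}^1\sum_{s=1}^L a_s\,e_s(\hat H_{t,1},\dots,\hat H_{t,k})\,dt.\tag{2}$$

## 4 Theoretical Analysis

### 4.1 Guarantees

We begin with the guarantee that has no bias.

**Theorem 1.** *For all $k\ge2$ and $m,n\ge1$, Algorithm 1 with Option O satisfies*
$$\mathbb E R(\hat f)\le\big(2-\tfrac1k\big)R^*+4\varepsilon_n.$$

In particular, $\mathrm{bias}_A$ is unnecessary when $R^*=0$. The next result keeps the factor at $1$.

**Theorem 2.** *Algorithm 1 with Option A satisfies*
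$$\mathbb E R(\hat f)\le R^*+\sqrt{2\log k/m}+4\varepsilon_n.$$
*If $\log n\ge12L\log k$, then Algorithm 1 with Option P satisfies*
$$\mathbb E R(\hat f)\le R^*+O\bigg(\frac{\log k}{m}+\log k\sqrt{\frac{L}{m\log n}}+n^{-1/4}+\varepsilon_n\bigg).$$

The bound for Option A is standard and is included for comparison.

### 4.2 Lower Bound

**Theorem 3.** *For every $\eta\in(0,\frac12]$ there is $c_\eta>0$ with the following property. Let $k\ge2$, $m,n\ge1$ and $1\le C\le2-\frac1k-\eta$. Then, for every $\alpha\in[\frac1{4\log k},\frac12]$,*
$$\rho_C(k,m,n)\ge c_\eta\,\alpha^2\min\bigg\{1,\ \frac{\log k}{m}+\frac{\log k}{\sqrt{m\,(\log k+k^{-(1-\alpha)/2}\log n)}}\bigg\}.$$
*This holds even if the scores are known to be Bernoulli.*

Together, the theorems give three consequences.

**Corollary 1 (Sharp factor).** *Fix $k\ge2$ and $m\ge1$. If $C\ge2-1/k$, then $\limsup_n\rho_C\le0$. If $1\le C<2-1/k$, then $\inf_n\rho_C>0$.*

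In the next two corollaries, $1\le C\le 2-1/k-\eta$, and constants may depend on $\eta$.

**Corollary 2 (Rate).** *If $n\ge\max\{2,m^4\}$, then, up to powers of $\log(km)$,*
$$\rho_C(k,m,n)=\tilde\Theta\bigg(\frac1m+\frac1{\sqrt m}\min\Big\{1,\frac{k^{1/4}}{\sqrt{\log n}}\Big\}\bigg).$$

**Corollary 3 (Number of prompts).** *There are constants $c_1,c_2>0$ such that, whenever $c_1\frac{\log k}{m}\le\varepsilon\le\frac{c_2}{\sqrt m\log^2k}$, the least $n$ with $\rho_C\le\varepsilon$ satisfies*
$$\Omega\Big(\frac{\sqrt k}{m\varepsilon^2\log^2k}\Big)\le\log n\le O\Big(\frac{\sqrt k\,\log(2m)\log^2k}{m\varepsilon^2}\Big).$$

**Where Option A stops being optimal.** Fix $\zeta\in(0,\frac12]$. If $\log n\le k^{1/2-\zeta}$, Theorem 3 with $\alpha=\max\{\zeta,\frac1{4\log k}\}$ gives
$$\rho_C=\Omega\big(\zeta^2\min\{1,\sqrt{\log k/m}\}\big).$$
Option A matches this when $n\ge m$. If instead $\log n\ge k^{1/2+\zeta}\log(2m)$ and $k$ is large, Option P gives
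$$\rho_C=O\big(\log k/m+k^{-\zeta/2}\log k/\sqrt m\big).$$
This is of smaller order than the plug-in bound when $k$ and $m/\log k$ both grow. As $n\to\infty$, Theorem 3 with $\alpha=\frac12$ shows that the remaining error, of order $\min\{1,\log k/m\}$, cannot be removed.

**Why $\sqrt k$ appears.** Whether some expert exceeds a threshold is an OR of $k$ bits. A polynomial approximation of OR must multiply about $\sqrt k$ of these bits together. Resolving one mean to accuracy $\varepsilon$ requires degree about $1/\varepsilon$, and estimating such a polynomial without bias costs variance about $\exp(1/(m\varepsilon^2))$. The variances of the $\sqrt k$ factors multiply. Theorem 3 shows that every method pays this cost, up to logarithms in the exponent.

## 5 Conclusion

The bias of the pointwise comparator can be exchanged for a factor of exactly $2-1/k$. Below that factor, a substantial reduction requires either more scores per prompt or a number of prompts exponential in $\sqrt k$.

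Two limits remain. Our bounds in the intermediate regime differ by logarithmic factors. Also, the lower bound caps the number of scores at $m$ for every prompt and expert. It does not give a lower bound on the total budget of designs that score a few prompts very often.

## References

- A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. *COLT*, 2022.
- O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.
- M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *ICALP*, 2013.
- T. T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- M. O. Cakiroglu, M. Dalkilic, and H. Kurban. Oracle gaps in reliability coverage: Sampling noise or policy specialization? arXiv:2609.32996, 2026.
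- T.-R. Chen. What does a routing oracle measure under stochastic decoding? Coupling, scorer choice, and single-commit ceilings. arXiv:2607.03436, 2026.
- C. Dann, Y. Mansour, T. V. Marinov, and M. Mohri. Principled model routing for unknown mixtures of source domains. *NeurIPS*, 2025.
- A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 2020.
- R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.
- B. Fowler et al. The capability frontier: Benchmarks miss 82% of model performance. arXiv:2606.26836, 2026.
- M. Giles and T. Goda. Decision-making under uncertainty: Using MLMC for efficient estimation of EVPPI. *Statistics and Computing*, 2019.
- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
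- Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation with multiple sources. *NIPS*, 2008.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
- Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- A. Sherstov. Approximating the AND-OR tree. *Theory of Computing*, 2013.
- K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NIPS*, 2017.
- R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
- L. Zhang, H. Bai, W.-W. Tu, P. Yang, and Y. Hu. Efficient stochastic approximation of minimax excess risk optimization. arXiv:2306.00026, 2023.

## A Related Work

**Minimax regret.** Agarwal and Zhang [2022] and Zhang et al. [2023] compare with the best member of the class on each domain, which corresponds to the benchmark $c_i=b_i$. On the population level, both $\max_i(M_i-b_i)$ and the optimal value of their objective are at most $R^*$. This gives the factor $2$. The offsets $u_i$ reduce it to the optimal value. Using a minimax argument to find a point below a target vector is familiar from hypothesis selection [Bousquet et al., 2019].

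**Oracle bias in routing.** Fowler et al. [2026] describe the $\sqrt{\log k/m}$ bias of the plug-in oracle and propose corrections. Chen [2026] and Cakiroglu et al. [2026] separate sampling noise from real specialization in benchmark oracles. We study the worst-case limits of all corrections, and their effect on the learned router. Multilevel Monte Carlo estimates expected maxima by varying the number of inner samples [Giles and Goda, 2019], which a cap on $m$ restricts.

**Functional estimation.** Polynomial estimators and moment-matching priors go back to Lepski et al. [1999] and Cai and Low [2011]. Tian et al. [2017] and Vinayak et al. [2019] develop them for binomial mixtures. Lemma 5 is a variant of the coefficient bound in the latter paper, and the one-coordinate distance bound in Lemma 9 follows the same line of work.

**Approximate degree.** The degree $\sqrt k$ for OR is due to Nisan and Szegedy [1994]; see also Linial and Nisan [1990]. Lemmas 4 and 8 use their arguments. Our two-level prior is a statistical counterpart of the composition of dual polynomials used by Bun and Thaler [2013] and Sherstov [2013].

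## B Analysis of the Algorithms

We use three classical inequalities [DeVore and Lorentz, 1993]. Let $P$ be a real polynomial of degree at most $d$ with $|P|\le1$ on $[-1,1]$, and let $T_d$ be the Chebyshev polynomial. Then:

* (Markov) $|P'|\le d^2$ on $[-1,1]$.
* (Chebyshev) $|P(x)|\le T_d(x)$ for $x\ge1$.
* (Bernstein) $|P(\cos(\phi+\mathrm iy))|\le e^{d|y|}$ for real $\phi,y$.

**Lemma 1.** *For such a $P$, if $|\mathrm{Re}\,z|\le3/4$, then $|P(z)|\le e^{2d|\mathrm{Im}\,z|}$.*

*Proof.* Write $z=\cos(\phi+\mathrm iy)$. Then $|\cos\phi|\le|\mathrm{Re}\,z|\le3/4$, so $|\sin\phi|\ge1/2$. Hence $|\mathrm{Im}\,z|=|\sin\phi\,\sinh y|\ge|y|/2$. Apply Bernstein's inequality. ∎

### B.1 Analysis for Option O

**Lemma 2.** *Let $Z\subset\mathbb R^k$ be compact and convex, and let $\kappa=1-1/k$. Define*
$$b_i=\max_{z\in Z}z_i,\qquad \ell(z)=b-z,\qquad u_i=\min_{z\in Z}\{\ell_i(z)+\kappa\|\ell(z)\|_\infty\}.$$
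*Let $z^\circ$ minimize $\max_i(\ell_i(z)-u_i)$ over $Z$. Then, for every vector $M\ge b$,*
$$\max_i(M_i-z^\circ_i)\le(1+\kappa)\min_{z\in Z}\max_i(M_i-z_i).$$

*Proof.* We first show that $\ell(z^\circ)\le u$. By the minimax theorem, it suffices to show, for each $\lambda\in\Delta([k])$, that
$$A:=\min_{z\in Z}\langle\lambda,\ell(z)\rangle\le\langle\lambda,u\rangle.$$
Set $t_i=(\lambda_i-k^{-2})/\kappa$, so that $\sum_it_i=1$. For all $0\le p\le q$,
$$\lambda_i(p+\kappa q)\ge t_i\big(\lambda_ip+(1-\lambda_i)q\big).\tag{3}$$
By linearity, it is enough to check (3) at two points.

* At $(p,q)=(0,1)$, it is equivalent to $(\lambda_i-1/k)^2\ge0$.
* At $(p,q)=(1,1)$, it is equivalent to $\lambda_i(1-3/k+k^{-2})+k^{-2}\ge0$. This holds at $\lambda_i=0$. At $\lambda_i=1$, the left side is $(1-1/k)(1-2/k)\ge0$.

Let $z$ attain $u_i$, and put $p=\ell_i(z)$ and $q=\|\ell(z)\|_\infty$. Then $A\le\lambda_ip+(1-\lambda_i)q$. If $t_i\ge0$, (3) gives $\lambda_iu_i\ge t_iA$. If $t_i<0$, the same inequality holds because $A,u_i\ge0$. Summing over $i$ gives $\langle\lambda,u\rangle\ge A$.

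Now let $z^*$ attain $W=\min_z\max_i(M_i-z_i)$. Since $M\ge b$, we have $\|\ell(z^*)\|_\infty\le W$. Therefore
$$M_i-z_i^\circ\le M_i-b_i+u_i\le M_i-b_i+\ell_i(z^*)+\kappa W\le(1+\kappa)W.\qquad∎$$

*Proof of Theorem 1.* Take $Z=\{\hat V(f):f\in\mathcal F\}$, so that we may take $z^\circ=\hat V(\hat f)$. Since $M_i\ge V_i(f)$ for all $f$, the vector with entries $M_i+\Delta$ dominates $b$. Lemma 2 gives
$$R(\hat f)\le\max_i\big(M_i+\Delta-\hat V_i(\hat f)\big)\le\big(2-\tfrac1k\big)(R^*+2\Delta).$$
Take expectations and use (1). ∎

### B.2 Analysis for Options A and P

**Lemma 3.** *For $d\ge1$, there are random variables $W(y)\in[-1,1]$, indexed by $y\in[-1,1]$, with two properties.*

1. *For each $t$, $H_t(y):=\Pr(W(y)>t)$ is a polynomial in $y$ of degree at most $d$.*
2. *For any $y_1,\dots,y_k$ and independent $W_j\sim W(y_j)$, we have $\mathbb E\max_j|W_j-y_j|=O(\log k/d)$.*

*Proof.* Let $p=\lceil\log k\rceil+1\ge2$ and $q=\lfloor d/p\rfloor+1$. Let $\xi\in[-\pi,\pi]$ have density proportional to the Jackson kernel
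$$K(\xi)=\Big(\frac{\sin(q\xi/2)}{q\sin(\xi/2)}\Big)^{2p}.$$
This is an even trigonometric polynomial of degree $p(q-1)\le d$. Set $W(y)=\cos(\arccos y+\xi)$.

As a function of $\arccos y$, $H_t$ is the convolution of an even function with the density of $\xi$. It is therefore an even trigonometric polynomial of degree at most $d$. This proves the first property.

We have $K\ge(2/\pi)^{2p}$ for $|\xi|\le\pi/q$, and $K\le\min\{1,(\pi/(q|\xi|))^{2p}\}$ throughout $[-\pi,\pi]$. Integrating gives
$$\mathbb E|\xi|^p\le\Big(\frac1{p+1}+\frac1{p-1}\Big)\Big(\frac\pi q\Big)^p\Big(\frac\pi2\Big)^{2p}.$$
Since $|W(y)-y|\le|\xi|$, the expected maximum is at most $(k\,\mathbb E|\xi|^p)^{1/p}=O(1/q)=O(p/d)$. ∎

**Lemma 4.** *There is a polynomial $U(b)=\sum_{s=1}^La_s\binom bs$ with $|a_s|\le2^{s+1}$ and $|U(b)-1|\le1/m$ for $b=1,\dots,k$.*

*Proof.* If $L=k$, interpolate $\mathbf 1\{b\ge1\}$ exactly. Otherwise take
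$$U(b)=1-\frac{T_L\big(\frac{k+1-2b}{k-1}\big)}{T_L\big(\frac{k+1}{k-1}\big)}.$$
The denominator is at least $\frac12\big(\frac{\sqrt k+1}{\sqrt k-1}\big)^L\ge\frac12e^{2L/\sqrt k}\ge m$. The numerator has modulus at most $1$ for $1\le b\le k$.

In both cases $U(0)=0$, and $a_s$ is the $s$-th forward difference of $U$ at $0$. Since $s\le k$ and $|U|\le2$ on $\{0,\dots,k\}$, we get $|a_s|\le2^{s+1}$. ∎

**Lemma 5.** *Let $P(y)=\sum_{s\le d}p_sy^s$, with $1\le d\le m$ and $|P|\le1$ on $[-1,1]$. Let $Z_1,\dots,Z_m\in[-\frac12,\frac12]$ be i.i.d. with mean $y$. Then $\hat P=\sum_sp_se_s(Z)/\binom ms$ satisfies*
$$\mathbb E\hat P=P(y),\qquad\|\hat P\|_2\le e^{6d^2/m}.$$

*Proof.* A symmetric multi-affine polynomial is determined by its values on the diagonal. Hence
$$\hat P=\sum_{s\le d}\frac{P^{(s)}(y)}{s!}\,\frac{e_s(Z_1-y,\dots,Z_m-y)}{\binom ms}.$$
The terms are orthogonal, and those with $s\ge1$ have mean zero.

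For $1\le s\le d$, apply Cauchy's estimate on the circle of radius $s/(4d)$ about $y$. By Lemma 1, this gives $|P^{(s)}(y)|/s!\le e^{s/2}(4d/s)^s$. Using $\mathrm{Var}(Z_1)\le\frac14$ and $\binom ms\ge(m/s)^s$, we obtain
$$\mathbb E\hat P^2\le1+\sum_{s\ge1}\Big(\frac{4ed^2}{sm}\Big)^s\le e^{4ed^2/m}\le e^{12d^2/m}.\qquad∎$$

In Option P, $\hat H_{t,j}$ is this estimator with $P=H_t$ and $Z_l=r_{j,l}-\frac12$.

*Proof of Theorem 2.* For any benchmarks, the empirical and true objectives differ uniformly by at most $\max_i|c_i-M_i|+\Delta$. Therefore
$$R(\hat f)\le R^*+2\max_i|c_i-M_i|+2\Delta.\tag{4}$$

For Option A, Jensen's inequality and Hoeffding's lemma give $0\le\mathbb Ec_i-M_i\le\sqrt{\log k/(2m)}$. Also $\mathbb E\max_i|c_i-\mathbb Ec_i|\le\varepsilon_n$. Substituting into (4) proves the first claim.

For Option P, we may assume $d\ge1$. Otherwise $m\log n<48L$, and the claim follows from $R\le1$, whatever router is returned.

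Fix a prompt, put $y_j=v_j(x)-\frac12$, and take $W_j$ from Lemma 3. Let $B_t=\#\{j:W_j>t\}$. By independence across experts,
$$\mathbb E\,e_s(\hat H_{t,1},\dots,\hat H_{t,k})=e_s(H_t(y_1),\dots,H_t(y_k))=\mathbb E\binom{B_t}{s}.$$
Thus $\mathbb E\hat\mu=-\frac12+\int_{-1}^1\mathbb EU(B_t)\,dt$. On the other hand, $\max_jW_j=-1+\int_{-1}^1\mathbf 1\{B_t\ge1\}\,dt$. Lemmas 3 and 4 now give
$$\big|\mathbb E\hat\mu-\max_jv_j(x)\big|\le2/m+O(\log k/d).\tag{5}$$

By independence, Lemma 5 and Minkowski's inequality,
$$\|\hat\mu\|_2\le\frac12+2\sum_{s=1}^L2^{s+1}\frac{k^s}{s!}e^{6sd^2/m}\le27k^Le^{6Ld^2/m}.$$
The choice of $d$ gives $e^{6Ld^2/m}\le n^{1/8}$. The assumption on $n$ gives $k^{L+1/2}\le n^{1/8}$. Hence
$$\mathbb E\max_i|c_i-\mathbb Ec_i|\le\Big(\sum_i\mathrm{Var}\,c_i\Big)^{1/2}\le27n^{-1/4}.$$
Combine this with (4), (5) and $1/d=O\big(1/m+\sqrt{L/(m\log n)}\big)$. ∎

## C Analysis of the Lower Bound

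We construct two populations of prompts whose scores are nearly indistinguishable. In the first, the best expert is barely better than a fixed reference expert. In the second, it is noticeably better. We then hide the second population in one of the $k$ domains.

Write $x_+=\max\{x,0\}$, and let $\delta_x$ be the point mass at $x$.

### C.1 One Expert

We need two distributions with many equal moments. One must have a substantial atom just above $0$, while the other has almost no weight above $0$. The next inequality is the dual form of this requirement.

**Lemma 6.** *Let $\Lambda\ge1$ be an integer, $N\ge5$ an odd integer, and $\theta\in(0,1]$. Suppose $P$ has degree at most $\Lambda N$ and*
$$|P(x)|\le1+e^\Lambda Nx_+\quad\text{on }[-1,1].$$
*Then $|P(\theta^2/N)|\le5e^{26\Lambda\theta}$.*

*Proof.* Since $N$ is odd, $S(x)=\sin(N\arcsin x)/(Nx)$ is a polynomial of degree $N-1$. It satisfies $|S(x)|\le\min\{1,1/(N|x|)\}$ on $[-1,1]$, and $S\ge2/\pi$ on $[0,1/N]$.

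The product $PS$ has degree at most $2\Lambda N$. Its modulus is at most $1$ on $[-1,0]$ and at most $2e^\Lambda$ on $[-1,1]$. By Lemma 1, its modulus is at most $2e^{13\Lambda}$ on the circle $|z|=3/N$.

Let $Q$ be the Taylor polynomial of $PS$ at $0$ of degree $13\Lambda$. For $|x|\le1/N$, Cauchy's estimates give
$$|P(x)S(x)-Q(x)|\le2e^{13\Lambda}\sum_{j>13\Lambda}3^{-j}\le1.$$
Thus $|Q|\le2$ on $[-1/N,0]$. Chebyshev's inequality on this interval gives
$$|Q(\theta^2/N)|\le2T_{13\Lambda}(1+2\theta^2)=2\cosh(26\Lambda\,\mathrm{arsinh}\,\theta)\le2e^{26\Lambda\theta}.$$
Therefore $|P(\theta^2/N)|\le\frac\pi2(1+2e^{26\Lambda\theta})\le5e^{26\Lambda\theta}$. ∎

**Lemma 7.** *With $\Lambda,N,\theta$ as in Lemma 6, put $a=\theta^2/N$ and $p=e^{-26\Lambda\theta}/10$. There are probability measures $\mu_0,\mu_1$ on $[-1,1]$ such that:*

1. *their moments agree through degree $\Lambda N$, and their means are nonpositive;*
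2. *$\mu_1\ge p\,\delta_a$;*
3. *both $\int x_+\,d\mu_0$ and $\int x_+\,d(\mu_1-p\,\delta_a)$ are at most $e^{-\Lambda}/(2N)$.*

*Proof.* Let $\omega(x)=1+e^\Lambda Nx_+$. By Lemma 6, evaluation at $a$ has norm at most $1/(2p)$ on polynomials of degree at most $\Lambda N$, equipped with the norm $\|P/\omega\|_\infty$. The Hahn–Banach and Riesz theorems give a signed measure $\nu=\nu^+-\nu^-$ such that
$$P(a)=\int P\,d\nu\ \text{ for all these polynomials},\qquad\int\omega\,d|\nu|\le\frac1{2p}.$$
Let $s=1-p\,\nu^+([-1,1])$, which is at least $\frac12$. Define
$$\mu_0=p\nu^++s\,\delta_{-1},\qquad\mu_1=p\,\delta_a+p\nu^-+s\,\delta_{-1}.$$
The representation of $P(a)$ shows that their moments agree, including their total mass, which is $1$. Each puts at least half its mass at $-1$, so the means are nonpositive. Finally, $p\int x_+\,d|\nu|\le e^{-\Lambda}/(2N)$. ∎

### C.2 Many Experts

**Lemma 8.** *Let $\beta\in(0,\frac12]$ and $p\in(0,1]$ satisfy $(k-1)p\ge1/20$. Set*
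$$\varphi(w)=1-(1-pw)^{k-1},\qquad J=\bigg\lfloor\sqrt{\frac{\beta(k-1)p}{4\log(2/\beta)}}\bigg\rfloor.$$
*There are probability measures $\psi_0,\psi_1$ on $[0,1]$ whose moments agree through degree $J$ and which satisfy*
$$\int\varphi\,d\psi_1\ge\frac1{21},\qquad\int\varphi\,d\psi_0\le2\beta\int\varphi\,d\psi_1.$$

*Proof.* If $J=0$, take $\psi_0=\delta_0$ and $\psi_1=\delta_1$. Then $\varphi(0)=0$ and $\varphi(1)\ge1-e^{-1/20}\ge1/21$.

Suppose $J\ge1$. Then $w_1=\log(2/\beta)/((k-1)p)$ is at most $1$, and $\varphi(w_1)\ge1-\beta/2$. Let $P$ be a best uniform approximation to $\varphi$ on $[0,1]$ of degree at most $J$. Its error $E$ is at most $\frac12$, so $|P-\frac12|\le1$. Markov's inequality gives
$$1-\beta/2-2E\le P(w_1)-P(0)\le2J^2w_1\le\beta/2.$$
Hence $2E\ge1-\beta$.

By the Hahn–Banach and Riesz theorems, some signed measure of total variation $2$ annihilates the polynomials of degree at most $J$ and integrates $\varphi$ to $2E$. Its positive and negative parts $\psi_1,\psi_0$ are probability measures. Since $0\le\varphi\le1$, we get $\int\varphi\,d\psi_1\ge1-\beta\ge\frac12$ and $\int\varphi\,d\psi_0\le\beta$. ∎

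Given $v\in[0,1]^{k-1}$, a *score table* consists of $m$ Bernoulli$(v_j)$ scores for each $j$, all independent.

**Lemma 9.** *Let $\beta\in(0,\frac12]$ and $\alpha\in[\frac1{4\log k},\frac12]$, and put $u=k^{-(1-\alpha)/2}\log n$. There are laws $\mathsf P_0,\mathsf P_1$ on $[0,1]^{k-1}$ with the following properties, where $\Gamma_b=\mathbb E_{\mathsf P_b}\max_j(v_j-\frac12)_+$.*

1. *Under both laws, every coordinate has mean at most $\frac12$.*
2. *$\Gamma_0\le3\beta\,\Gamma_1$.*
3. *The laws of one score table under $\mathsf P_0$ and $\mathsf P_1$ are within total variation distance $\beta/n$.*
4. *$\Gamma_1\ge c_\beta\,\alpha^2\min\Big\{1,\ \frac{\log k}m+\frac{\log k}{\sqrt{m(\log k+u)}}\Big\}$.*

*Proof.* **Construction.** Set
$$\Lambda=\lceil2\log(2\cdot10^5k/\beta)\rceil,\qquad\theta=\frac{\alpha\log k}{26\Lambda},\qquad p=\frac{k^{-\alpha}}{10}.$$
Then $(k-1)p\ge k^{1-\alpha}/20\ge1/20$. Lemma 8 supplies $J,\psi_0,\psi_1$, with $J+1=\Omega_\beta(k^{(1-\alpha)/2})$.

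Let $N\ge5$ be the smallest odd integer such that
$$d:=\Lambda N\ge\min\Big\{m,\frac{2\log(n/\beta)}{J+1}\Big\}.$$
Take $a,\mu_0,\mu_1$ from Lemma 7, and put $h=\frac1{10}\min\{1,\sqrt{d/m}\}$.

To sample from $\mathsf P_b$, first draw $w\sim\psi_b$. Then draw $X_1,\dots,X_{k-1}$ independently from $(1-w)\mu_0+w\mu_1$, and set $v_j=\frac12+hX_j$. Property 1 is immediate.

**The two gaps.** Given $w$, each $X_j$ comes from the atom $p\,\delta_a$ with probability $pw$. The rest of its distribution contributes at most $e^{-\Lambda}/(2N)$ to $\mathbb E(X_j)_+$. Hence
$$a\varphi(w)\le\mathbb E\big[\max_j(X_j)_+\mid w\big]\le a\varphi(w)+\frac{ke^{-\Lambda}}{2N}.$$
We have $\theta\ge1/(104\Lambda)$ and $e^\Lambda/\Lambda^2\ge e^{\Lambda/2}\ge2\cdot10^5k/\beta$. So the last term is at most $\beta a/21$. Lemma 8 now gives
$$\Gamma_1\ge ha\int\varphi\,d\psi_1\ge\frac{ha}{21},\qquad\Gamma_0\le2\beta\Gamma_1+\frac{\beta ha}{21}\le3\beta\Gamma_1.\tag{6}$$
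This proves property 2.

**Indistinguishability.** Let $Q_b$ be the law of the $m$ scores of one expert when $X\sim\mu_b$. Put $\tau=\|Q_1-Q_0\|_1$.

Encode the scores as signs $\epsilon_l$. Given $X$, their density with respect to the uniform distribution is $\prod_{l\le m}(1+2hX\epsilon_l)$. The first $d$ moments of $\mu_0$ and $\mu_1$ agree. If $d\ge m$, it follows that $\tau=0$, and property 3 holds.

Otherwise $h^2=d/(100m)$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\tau^2\le4\sum_{s>d}\binom ms(2h)^{2s}\le4\sum_{s>d}\Big(\frac{4emh^2}{d}\Big)^s\le4\sum_{s>d}9^{-s}\le9^{-d}.$$
Since $d\ge2\log k$, we have $k\tau\le e^{-d/2}$.

Given $w$, the table has law $(Q_0+w(Q_1-Q_0))^{\otimes(k-1)}$. Expand this product in powers of $w$ and integrate against $\psi_1-\psi_0$. The terms of degree at most $J$ vanish, and every other moment of $\psi_1-\psi_0$ has modulus at most $1$. The total variation distance is therefore at most
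$$\frac12\sum_{s>J}\binom{k-1}s\tau^s\le(k\tau)^{J+1}\le e^{-d(J+1)/2}\le\beta/n.$$
The last step uses $d<m$ and the definition of $d$. This proves property 3.

**Size of the gap.** We have $a=\theta^2\Lambda/d$ and $\Lambda=\Theta_\beta(\log k)$. So (6) gives
$$\Gamma_1=\Omega_\beta\bigg(\frac{\alpha^2\log k}{\max\{d,\sqrt{dm}\}}\bigg).$$
The minimality of $N$ gives $d=O_\beta(\log k+\min\{m,u\})$.

If $m\le\log k$, then $d=O_\beta(\log k)$, and $\Gamma_1=\Omega_\beta(\alpha^2)$. If $m>\log k$, then $d=O_\beta(\min\{m,\log k+u\})$, and $\Gamma_1=\Omega_\beta(\alpha^2\log k/\sqrt{dm})$. Property 4 follows in both cases. ∎

### C.3 The Routing Instance

*Proof of Theorem 3.* Apply Lemma 9 with $\beta=\eta/14$. Fix a large integer $Y$, which will tend to infinity.

**Prompts and routers.** There are *tagged* prompts $\mathrm t(i,y)$ and *untagged* prompts $\mathrm u(j,y)$, where $i,j\in[k]$ and $y\in[Y]$. Call $y$ the row of the prompt.

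Let $\mathcal G=\{g_1,\dots,g_k\}$. The router $g_j$ sends each tagged prompt $\mathrm t(i,y)$ to expert $i$, and sends every untagged prompt to expert $j$.

**A random instance.** Draw a special domain $I$ uniformly from $[k]$, and draw independent uniform shifts $s_y\in\mathbb Z_k$. Domain $D_i$ picks a uniform row $y$. It then returns one of the following prompts, each with probability $\frac12$.

* The prompt $\mathrm t(i,y)$. Here expert $i$ has mean score $\frac12$. The vector of the other $k-1$ means is drawn from $\mathsf P_1$ if $i=I$, and from $\mathsf P_0$ otherwise. These vectors are drawn once, independently for each $(i,y)$, as part of the instance.
* The prompt $\mathrm u(i+s_y,y)$, with addition modulo $k$. Here expert $i$ has mean score $\Gamma_1$, and all other experts have mean score $0$.

The domains have disjoint supports, so this defines a single mean-score function on all prompts. All scores are Bernoulli. In the language of Dann et al., each expert generates a random bit, and the score is that bit.

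**The best router.** Consider $g_I$. Its regret on $D_I$ has expectation $\Gamma_1/2$ over the instance. Its regret on any other domain has expectation $(\Gamma_0+\Gamma_1)/2$. Given $I$, each regret is an average of $Y$ independent variables in $[0,1]$. Therefore
$$\mathbb ER^*\le\frac{(1+3\beta)\Gamma_1}2+\frac k{\sqrt Y}.\tag{7}$$

**An arbitrary learner.** The quantity $\mathbb ER(\hat f)$ is at least the expected regret on one fresh test prompt from $D_I$. With probability at least $1-(kn+1)^2/Y$, the test prompt and all training prompts have different rows. Condition on the rows, and suppose they are different.

Suppose the test prompt is tagged. Given $I$, its vector of means is independent of the training data and of the prompt's name. The expected maximum is $\frac12+\Gamma_1$. By property 1, the selected expert has expected value at most $\frac12$. The expected regret is therefore at least $\Gamma_1$.

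Suppose the test prompt is untagged. Its first coordinate $I+s_y$ is uniform and independent of both $I$ and the training data. Compare the training data with data in which every domain uses $\mathsf P_0$. The law of the latter does not depend on $I$. By property 3, for each value of $I$ the two laws are within total variation distance $\beta$. So the learner selects expert $I$ with probability at most $1/k+\beta$. The expected regret is at least $\Gamma_1(1-1/k-\beta)$.

Regret on a prompt is nonnegative, so the two cases give
$$\mathbb ER(\hat f)\ge\Big(1-\frac{(kn+1)^2}Y\Big)\frac{\Gamma_1}2\Big(2-\frac1k-\beta\Big).\tag{8}$$

**Conclusion.** The supremum over instances is at least the average over our random instance. Combine (7) and (8), and let $Y\to\infty$. Since $C\le2-1/k-\eta$ and $C\le 2$,
$$\rho_C\ge\frac{\Gamma_1}2\Big(2-\frac1k-\beta-C(1+3\beta)\Big)\ge\frac{\Gamma_1}2(\eta-7\beta)=\frac{\eta\,\Gamma_1}4.$$
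Property 4 completes the proof. ∎

### C.4 Proofs of the Corollaries

Corollary 1 follows from Theorem 1 and from Theorem 3 with $\alpha=\frac12$.

For the other two corollaries, take $\alpha=1/(4\log k)$. Then $k^{\alpha/2}\le2$, so Theorem 3 gives
$$\rho_C\ge\frac{c}{\log^2k}\min\bigg\{1,\ \frac{\log k}m+\frac{\log k}{\sqrt{m(\log k+2k^{-1/2}\log n)}}\bigg\},\tag{9}$$
where $c=c_\eta/16$. For the upper bounds, note that $\rho_C\le\rho_1$ and $L\le2\sqrt k\log(2m)$. Also, $n^{-1/4}+\varepsilon_n=O(\log k/m)$ when $n\ge m^4$ and $|\mathcal G|\le k$.

*Proof of Corollary 2.* The lower bound follows from (9). If $\log n\ge12L\log k$, use the better of Options A and P. Otherwise $k^{1/4}/\sqrt{\log n}$ is at least an inverse power of $\log(km)$, up to a constant, and Option A suffices. ∎

*Proof of Corollary 3.* Suppose $\rho_C\le\varepsilon$. For $c_2<c$, the minimum in (9) must be less than $1$. Hence
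$$\log k+\frac{2\log n}{\sqrt k}\ge\frac{c^2}{m\varepsilon^2\log^2k}.$$
For small enough $c_2$, the right side is at least $2\log k$. This proves the lower bound.

Conversely, take $n$ to be the least integer with
$$\log n\ge\frac{c'\sqrt k\log(2m)\log^2k}{m\varepsilon^2},$$
for a large constant $c'$. For small $c_2$ we have $m\varepsilon^2\le1$, so $\log n\ge12L\log k$ and $n\ge m^4$. Theorem 2 then bounds the excess regret of Option P by $O(\log k/m+\varepsilon/\sqrt{c'})$. This is at most $\varepsilon$ when $c_1$ and $c'$ are large enough. ∎
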